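\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,xspace}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\nv}{\mathfrak{v}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\op}{{\rm op}}
\newcommand{\oP}{o_{\prob}(1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\signSGD}{\textsc{signSGD}\xspace}
\newcommand{\signODE}{\textsc{signODE}\xspace}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
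\newtheorem{remark}{Remark}

\title{Exact risk curves of signSGD beyond the critical batch size:\\
quantifying self-preconditioning and freezing effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The advantage of sign-based optimizers over SGD is largest at large batch sizes. The known high-dimensional limit of \signSGD describes it as a preconditioned SGD, and so it cannot apply at batch sizes where that method is unstable. We derive the exact risk curves of \signSGD through and beyond this edge of stability, for Gaussian linear regression whose covariance has a non-diagonal bulk and outlier eigenvalues. At an explicit critical batch size the square-root scaling rule fails and the iterates enter a period-two oscillation, whose amplitude solves a finite-dimensional variational problem. The oscillation creates a new diagonal preconditioner that depends on the outlier eigenvectors. If these are localized, \signSGD keeps its small-batch efficiency and beats SGD by an arbitrarily large factor, even when all features have the same variance. If they are delocalized, most coordinates freeze: at a fixed step size, the number of steps needed to reach a given risk grows exponentially with the batch size.
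\end{abstract}

\section{Introduction}

Large models are trained with large batches, and this is where the choice of optimizer matters most. \citet{kunstner} found that the gap between \textsc{Adam} and SGD on transformers widens with the batch size, and that sign descent with momentum closes much of it. For SGD on least squares with data covariance $K$, the limit to batching is well understood. The learning rate can grow with the batch size until it meets the stability bound $2/\|K\|_\op$, which happens at a batch size of order $\Tr K/\|K\|_\op$ \citep{ma}. The steps of \signSGD \citep{bernstein} have a fixed length, so it cannot blow up in the same way. What does it do instead?

\citet{xiao} derived the exact risk curves of \signSGD in high-dimensional linear regression and showed that it acts as SGD with the preconditioner $\diag(K)^{-1/2}$, a risk-dependent learning rate and reshaped noise. Their theorem is for batch size one and a bounded spectrum. They also state a minibatch equation, in which for Gaussian label noise the batch size can be absorbed into the learning rate. This is the square-root scaling rule \citep{malladi}. Their description comes from linearizing the mean of the sign at zero gradient, so it inherits the stability limit of SGD. In particular, with Gaussian noise it offers no mechanism by which \signSGD could tolerate larger batches than SGD when the diagonal of $K$ is constant.

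We determine the risk curves on both sides of that limit. Our contributions are as follows.
\begin{itemize}
\item We prove that the risk of large-batch \signSGD concentrates on the solution of a deterministic ODE coupled to a variational problem (Section~\ref{sec:main}). For block-diagonal covariances with one outlier per block, the result holds from a random initialization and through every stability threshold that training crosses. For arbitrary outliers it holds near every stable oscillation.
\item We find the exact batch size at which square-root scaling fails (Section~\ref{sec:critical}).
\item We show that beyond this point the oscillation acts as a preconditioner. The cost of a large batch is then controlled by the $\ell^\infty\to\ell^1$ norm of the outliers, whereas for SGD it is set by the operator norm (Section~\ref{sec:self}).
\item We show that the same mechanism can freeze training, and we compute the exact exponential rate at which larger batches slow \signSGD down (Section~\ref{sec:freeze}).
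\end{itemize}

The analysis of \citet{xiao} has been developed into scaling laws by \citet{kim} and \citet{wang}, and into a comparison with Muon by \citet{paquette}. \citet{compagnoni} give an SDE for \signSGD at small learning rates, and \citet{dang} compute its risk across batch sizes on a diagonal noisy quadratic. A separate literature studies adaptive methods at the edge of stability \citep{cohen22}. The closest idea to ours is the central flow of \citet{cohen25}, a heuristic time-averaged model in which oscillations shape the preconditioner of full-batch RMSProp; see also \citet{regis} and \citet{loh}. Rigorous averaging results for normalized and plain gradient descent are due to \citet{arora} and \citet{damian}, and \citet{agarwala} study the stability of SGD in high dimensions. That a relay in a limit cycle responds to slow inputs with an altered gain is classical in control theory \citep{gelb}. To our knowledge, exact high-dimensional risk curves of a stochastic sign-based method past its stability threshold have not been obtained before.

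\section{Problem Setup}

We consider one-pass linear regression in dimension $d$. At each step \signSGD draws $b$ fresh samples and updates
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k-\eta_k\frac{\sqrt b}{d}\,s_k,\qquad
s_k=\sign\Big(\frac1b\sum_{j=1}^b x_k^{(j)}\big(\theta_k^\tp x_k^{(j)}-y_k^{(j)}\big)\Big).
\end{equation}
The factor $\sqrt b$ builds in the square-root rule. We measure time in samples per dimension: $\delta=b/d$ and $t_k=k\delta$. The horizon $T$ is fixed and $d\to\infty$. All constants in the assumptions are independent of $d$.

\begin{assumption}\label{a:data}
The data are $x\sim N(0,K)$ and $y=\theta_*^\tp x+\epsilon$, with independent noise $\epsilon\sim N(0,\nv^2)$ and fixed $\nv>0$.
\end{assumption}

The risk is $\Ri(\theta)=\frac12(\theta-\theta_*)^\tp K(\theta-\theta_*)$. Hessians in machine learning typically have a bulk and a few much larger eigenvalues \citep{ghorbani}. An eigenvalue affects stability once it is of order $d/b$, so we parametrize the outliers on that scale.

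\begin{assumption}\label{a:cov}
The covariance is $K=K_0+b^{-1}UU^\tp$, where $U\in\R^{d\times r}$ and $r$ is fixed. We have $cI\preceq K_0\preceq CI$ and $U^\tp U/d\succeq cI$. The rows $u_i$ of $U$ satisfy $d^{-1}\sum_i|u_i|^p\le C_p$ for every $p\ge1$.
\end{assumption}

Thus $b$ is proportional to the intrinsic dimension $\Tr K/\|K\|_\op$. Multiplying $b$ by a constant while keeping $K$ fixed multiplies $UU^\tp$ by that constant. No condition is placed on the eigenvectors of $K_0$. We write $U_l$ for the columns of $U$ and put
\[
D=\diag(K_0)^{1/2},\qquad M=\lambda_{\max}(U^\tp D^{-1}U)/d .
\]
The outliers change each diagonal entry of $K$ by $o(1)$, so the small-batch preconditioner $\diag(K)^{-1/2}$ does not see them.

\begin{assumption}\label{a:lr}
We have $b/\sqrt d\to\infty$ and $b/d\to0$. The learning rate is $\eta_k=\eta(t_k)$ for a fixed positive Lipschitz function $\eta$.
\end{assumption}

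\begin{assumption}\label{a:init}
The initial error is $\theta_0-\theta_*=W_0/\sqrt d+\sqrt b\,U(U^\tp U)^{-1}\gamma^0$. Here $W_0\sim N(0,\Sigma_0)$ is independent of the data, $\|\Sigma_0\|_\op\le C$, and $\gamma^0\in\R^r$ is deterministic and bounded.
\end{assumption}

The usual random target has $\gamma^0=0$. A nonzero $\gamma^0$ places initial risk $|\gamma^0|^2/2$ in the outlier directions. Finally, we single out a block structure modelled on the layers of a network \citep{zhang}.

\begin{definition}
The covariance is \emph{layered} if the coordinates can be partitioned into layers so that $K_0$ is block diagonal, each $U_l$ is supported in one layer, and different columns lie in different layers. In particular, an arbitrary bulk with one arbitrary outlier is layered.
\end{definition}

\section{The oscillating \signODE}\label{sec:main}

Let $Z$ be a standard Gaussian and let $F(h)=\E\sign(h+Z)$, so that $F'(h)=\sqrt{2/\pi}\,e^{-h^2/2}$. The difficulty at large batch sizes is that $F$ cannot be linearized at zero. The outlier coordinates $\gamma=U^\tp(\theta-\theta_*)/\sqrt b$ move by order one in every step, while the bulk needs $d/b$ steps to do so.

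To motivate the limit, write the mean squared residual as $\sigma^2=2\Ri+\nv^2=\beta+|\gamma|^2$, where $\beta$ collects the bulk and the label noise, and put $a=\gamma/\sigma$. The $i$-th gradient entry has signal-to-noise ratio close to $u_i^\tp a/D_{ii}$. Hence one step sends $\gamma$ approximately to $\gamma-\eta\nabla\Psi(a)$, where
\[
\Psi(a)=\frac1d\sum_{i=1}^d\E\big|u_i^\tp a+D_{ii}Z\big| .
\]
This map has the orbit $\gamma,-\gamma,\gamma,\dots$ when $\eta\nabla\Psi(a)=2\sigma a$. These orbits are exactly the critical points of the potential
\begin{equation}\label{eq:H}
\Hh(a;\eta,\beta)=\eta\Psi(a)+2\sqrt{\beta(1-|a|^2)},\qquad |a|<1 .
\end{equation}
The bulk then responds to the slope of $F$ at the oscillating gradient.

\begin{definition}[Oscillating \signODE]\label{def:ode}
For $a\in\R^r$ and $\xi\sim N(0,K_0)$, define
\begin{equation}\label{eq:PG}
P(a)=\sqrt{\frac2\pi}\,\diag\Big(\frac1{D_{ii}}\exp\Big(-\frac{(u_i^\tp a)^2}{2D_{ii}^2}\Big)\Big),
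\qquad \Gamma(a)=\Cov\big(\sign(Ua+\xi)\big).
\end{equation}
A solution is a continuous pair $(\Sigma(t),a(t))$ with $\Sigma(0)=\Sigma_0$ and
\begin{equation}\label{eq:ode}
\frac{{\rm d}\Sigma}{{\rm d}t}=-\frac{\eta}{\sigma}\big(P(a)K_0\Sigma+\Sigma K_0P(a)\big)+\eta^2\Gamma(a),
\qquad \nabla\Hh(a;\eta,\beta)=0,
\end{equation}
where $\beta=\nv^2+\Tr(K_0\Sigma)/d$ and $\sigma^2=\beta/(1-|a|^2)$. Its risk curve is
\begin{equation}\label{eq:R}
R(t)=\frac{\Tr(K_0\Sigma(t))}{2d}+\frac{\sigma(t)^2|a(t)|^2}{2}.
\end{equation}
\end{definition}

\begin{remark}
The matrix $\Sigma/d$ is the covariance of the diffusion
\[
{\rm d}\Theta=-(\eta/\sigma)P(a)K_0(\Theta-\theta_*)\,{\rm d}t+\eta\sqrt{\Gamma(a)/d}\,{\rm d}B .
\]
There is always a solution with $a\equiv0$. It is the \textsc{signHSGD} of \citet{xiao} for $K_0$, in the limit of large $b$ and in our time units. We denote its quantities by $R^0,\Sigma^0,\beta^0,\sigma^0$. They depend neither on $b$ nor on the outliers.
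\end{remark}

For layered $K$, the potential is a strongly concave function of $q=(a_1^2,\dots,a_r^2)$, and $P$ and $\Gamma$ depend only on $q$ (Lemma~\ref{l:reg}). So the oscillation can be selected by a concave maximization in $r$ variables.

\begin{theorem}[Main Theorem, part 1]\label{t:one}
Suppose that Assumptions~\ref{a:data}--\ref{a:init} hold with $\gamma^0=0$, that $K$ is layered, and that $b\le d^{2/3-\varepsilon_0}$ for some $\varepsilon_0>0$. Suppose also that $\eta(0)M\le\sqrt{2\pi\beta(0)}$. Up to the signs of the $a_l$, the system \eqref{eq:ode} has a unique solution for which $a(t)$ maximizes $\Hh(\,\cdot\,;\eta(t),\beta(t))$. For this solution,
\[
\sup_{0\le t\le T}\big|\Ri(\theta_{\lfloor td/b\rfloor})-R(t)\big|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

The condition on $\eta(0)$ says that training starts in the stable regime, which an arbitrarily short warm-up ensures. After time zero the schedule is unrestricted, and each layer may start and stop oscillating any number of times.

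For general outliers $\Hh$ need not be concave in $q$, and the starting point may decide which oscillation occurs. Every nondegenerate local maximum is an attractor with its own exact risk curve.

\begin{theorem}[Main Theorem, part 2]\label{t:two}
Suppose that Assumptions~\ref{a:data}--\ref{a:init} hold. Let $(\Sigma,a)$ be a solution of \eqref{eq:ode} with $\nabla^2\Hh(a(t);\eta(t),\beta(t))\preceq-c_0I$ on $[0,T]$, where $c_0>0$ is independent of $d$. There is $\rho_0>0$, independent of $d$, such that if $|\gamma^0-\sigma(0)a(0)|\le\rho_0$, then for every $t_*>0$,
\[
\sup_{t_*\le t\le T}\big|\Ri(\theta_{\lfloor td/b\rfloor})-R(t)\big|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

\section{Comparing large-batch \signSGD to small batches and to SGD}

Equations \eqref{eq:PG}--\eqref{eq:R} differ from the small-batch limit in three ways.

\paragraph{Oscillation risk.} The cycle adds $\sigma^2|a|^2/2$ to the risk. This raises the gradient noise in every coordinate.

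\paragraph{Self-preconditioning.} The learning rate of coordinate $i$ is multiplied by $\exp(-(u_i^\tp a)^2/(2D_{ii}^2))$. This factor depends on the off-diagonal entries of $K$, although the algorithm stores no statistics of the data.

\paragraph{Noise saturation.} A coordinate that oscillates strongly has a nearly deterministic sign, so its row of $\Gamma(a)$ is small.

\medskip
In this section $K$ is layered, $\gamma^0=0$, and $R$ is the curve of Theorem~\ref{t:one}. The proofs are in Appendix~\ref{app:B}.

\subsection{The critical batch size}\label{sec:critical}

The square-root rule predicts $R=R^0$. Define
\[
b_*=\frac{\sqrt{2\pi}\,d}{\lambda_{\max}(D^{-1}(K-K_0))}\ \min_{t\le T}\frac{\sigma^0(t)}{\eta(t)} .
\]

\begin{theorem}\label{t:crit}
There are constants $c,C>0$, independent of $d$, such that
\[
c\,(b/b_*-1)_+\le\sup_{t\le T}|R(t)-R^0(t)|\le C\,(b/b_*-1)_+ .
\]
\end{theorem}

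So the rule is exact up to $b_*$ and fails linearly beyond it. Since $\sigma^0$ falls with the risk, a run with constant learning rate can begin below the threshold and reach it by making progress.

\subsection{Self-preconditioning}\label{sec:self}

The effective step size of coordinate $i$, on the scale of an SGD learning rate, is $\delta\eta P_{ii}/\sigma$. For randomly oriented outliers its average has a simple form.

\begin{proposition}\label{p:clip}
Suppose that layer $l$ has at least $cd$ coordinates, that $D_{ii}=D_l$ on it, and that the entries of $U_l$ on it are i.i.d.\ centered Gaussians. Let $\lambda_l=|U_l|^2/b$ be its outlier. Then, uniformly in $t\le T$, the average effective step size in this layer is
\[
(1+\oP)\,\min\Big\{\sqrt{\frac2\pi}\,\frac{\delta\eta(t)}{\sigma(t)D_l},\ \frac2{\lambda_l}\Big\}.
\]
\end{proposition}

Each layer therefore caps its learning rate at its own edge of stability, while SGD must respect the smallest of these caps everywhere. To measure the gain for general eigenvectors, put
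\[
\Lambda=\frac{b\,\|K-K_0\|_\op}{d},\qquad
L=\frac{b}{d^2}\max_{s\in\{\pm1\}^d}s^\tp(K-K_0)s\ \le\ \Lambda .
\]
The maximum is the $\ell^\infty\to\ell^1$ norm, which \citet{balles} identified as the smoothness constant in convergence bounds for sign descent. Here it controls the whole risk curve.

\begin{theorem}\label{t:sep}
There is a constant $C_0$, depending only on $T$, $\nv$, $\sup\eta$ and the bounds on $K_0$ and $\Sigma_0$, such that the following hold.
\begin{enumerate}
\item[(i)] For \signSGD, $\sup_{t\le T}|R(t)-R^0(t)|\le C_0(\sqrt L+L)$, whatever the value of $\Lambda$.
\item[(ii)] Run SGD with batch size $b$, preconditioner $Q\in\{I,D^{-1}\}$ and any deterministic step sizes in the stable range $[0,2/\lambda_{\max}(QK)]$. Then $\E\Ri(\theta_k)\ge R(0)-C_0/\Lambda-o(1)$ for all $k\le Td/b$.
\end{enumerate}
\end{theorem}

For example, let $K_0=\Sigma_0=I$, and let a single column $U$ equal $\Lambda^{3/2}$ on a fraction $\Lambda^{-2}$ of the coordinates and vanish elsewhere. Then $D=I$ and $L=1/\Lambda$. Start the warm-up from $\eta(0)=1/\Lambda$. As $\Lambda$ grows, \signSGD approaches its full small-batch efficiency, while stable SGD needs $\Omega(\Lambda)$ times as many steps to make any fixed amount of progress. The preconditioner $D^{-1}$ is trivial here and the noise is Gaussian, so the gain is due entirely to the oscillation.

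\subsection{Freezing}\label{sec:freeze}

The average in Proposition~\ref{p:clip} hides a very uneven distribution. When the oscillation is large, only the few coordinates with small $|u_i|$ keep learning.

Take $K=I+(\lambda/d)zz^\tp$ with $z\sim N(0,I)$, and $\Sigma_0=I$, so that $R(0)=1/2$. Let $b=\Lambda d/\lambda$. We hold the actual step size in \eqref{eq:update} at $\kappa/\sqrt{\lambda d}$ after a warm-up, and vary the batch size. That is,
\[
\eta(t)=\frac{\kappa}{\sqrt\Lambda}\min\Big\{1,\frac1\Lambda+t\Big\}.
\]
As $d\to\infty$ the curve $R$ has a limit, given by \eqref{eq:scalar} below. Let $t_\Lambda$ be the first time at which this limit reaches a level $\widehat R$. The corresponding number of steps is $\lambda t_\Lambda/\Lambda$.

\begin{theorem}\label{t:freeze}
Let $0<\kappa^2/(4\pi)<\widehat R<1/2$, and define $\widehat z>0$ by $\prob(|Z|>\widehat z)=2\widehat R-\kappa^2/(2\pi)$. Then
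\[
\lim_{\Lambda\to\infty}\frac{\log t_\Lambda}{\Lambda}=\frac{\kappa^2\,\widehat z^{\,2}}{4\pi(\nv^2+2\widehat R)}>0 .
\]
\end{theorem}

On this strongly convex problem, more data per step makes \signSGD exponentially slower. A coordinate makes net progress only when noise interrupts the alternation of its sign, and a larger batch makes such interruptions exponentially rare.

\section{Discussion}

Past the critical batch size, \signSGD still has an exact deterministic risk curve, but its preconditioner is no longer a function of the feature variances. The outlier eigenvectors decide whether this helps or hurts.

The results have limits. The number of outliers is fixed, and the data and noise are Gaussian. The condition $b\gg\sqrt d$ makes the accumulated noise in the outlier directions negligible. The condition $b\le d^{2/3-\varepsilon_0}$ in Theorem~\ref{t:one} is used only to show that minibatch noise starts an oscillation promptly. We expect that both can be relaxed, but we do not prove this. Theorem~\ref{t:sep}(ii) does not cover momentum, which enlarges the stable range of SGD.

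The results also bear on the use of \signSGD as a model of \textsc{Adam}. In the same oscillating state, a second-moment normalizer should damp coordinate $i$ by $(1+h_i^2)^{-1/2}$ in place of $e^{-h_i^2/2}$, where $h_i=u_i^\tp a/D_{ii}$. We therefore conjecture that \textsc{Adam} shares the self-preconditioning effect but avoids exponential freezing, so that the two methods differ qualitatively beyond the critical batch size.

\begin{thebibliography}{99}\small
\bibitem[Agarwala and Pennington(2024)]{agarwala} A. Agarwala and J. Pennington. High dimensional analysis reveals conservative sharpening and a stochastic edge of stability. arXiv:2404.19261, 2024.
\bibitem[Arora et al.(2022)]{arora} S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
\bibitem[Balles et al.(2020)]{balles} L. Balles, F. Pedregosa and N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
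\bibitem[Bernstein et al.(2018)]{bernstein} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
\bibitem[Cohen et al.(2022)]{cohen22} J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.
\bibitem[Cohen et al.(2025)]{cohen25} J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
\bibitem[Compagnoni et al.(2025)]{compagnoni} E. Monzio Compagnoni, T. Liu, R. Islamov, F. N. Proske, A. Orvieto and A. Lucchi. Adaptive methods through the lens of SDEs: Theoretical insights on the role of noise. ICLR, 2025.
\bibitem[Damian et al.(2023)]{damian} A. Damian, E. Nichani and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.
\bibitem[Dang et al.(2026)]{dang} X. Dang, K. Wen and S. Malladi. The best optimizer depends on batch size. arXiv:2610.08975, 2026.
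\bibitem[Diaconis and Freedman(1987)]{df} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincar\'e Probab. Statist. 23:397--423, 1987.
\bibitem[Gelb and Vander Velde(1968)]{gelb} A. Gelb and W. E. Vander Velde. \emph{Multiple-Input Describing Functions and Nonlinear System Design}. McGraw-Hill, 1968.
\bibitem[Ghorbani et al.(2019)]{ghorbani} B. Ghorbani, S. Krishnan and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. ICML, 2019.
\bibitem[Kim et al.(2026)]{kim} J. Kim, D. Song and C. Yun. Scaling laws of SignSGD in linear regression: When does it outperform SGD? arXiv:2603.02069, 2026.
\bibitem[Kunstner et al.(2023)]{kunstner} F. Kunstner, J. Chen, J. W. Lavington and M. Schmidt. Noise is not the main factor behind the gap between SGD and Adam on transformers, but sign descent might be. ICLR, 2023.
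\bibitem[Loh et al.(2026)]{loh} K. Loh, J. D. Mireles James, Z. Xu and M. Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.
\bibitem[Ma et al.(2018)]{ma} S. Ma, R. Bassily and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. ICML, 2018.
\bibitem[Malladi et al.(2022)]{malladi} S. Malladi, K. Lyu, A. Panigrahi and S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.
\bibitem[Marcus and Westervelt(1989)]{mw} C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. Phys. Rev. A 40:501--504, 1989.
\bibitem[Paquette et al.(2026)]{paquette} E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.
\bibitem[Pemantle(1990)]{pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18:698--712, 1990.
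\bibitem[Plackett(1954)]{plackett} R. L. Plackett. A reduction formula for normal multivariate integrals. Biometrika 41:351--360, 1954.
\bibitem[Regis and Chewi(2026)]{regis} E. Regis and S. Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026.
\bibitem[Wang et al.(2026)]{wang} Z. Wang, B. Li, J.-N. Wang, L. Wang, J. Wang and L. Wu. When and how SignSGD outperforms SGD: A functional scaling law perspective. arXiv:2611.16560, 2026.
\bibitem[Xiao et al.(2025)]{xiao} K. L. Xiao, N. Marshall, A. Agarwala and E. Paquette. Exact risk curves of signSGD in high-dimensions: Quantifying preconditioning and noise-compression effects. ICML, 2025. arXiv:2411.12135.
\bibitem[Zhang et al.(2024)]{zhang} Y. Zhang, C. Chen, T. Ding, Z. Li, R. Sun and Z.-Q. Luo. Why transformers need Adam: A Hessian perspective. NeurIPS, 2024.
\end{thebibliography}

\appendix

\section*{Overview of supplementary material}

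Appendix~\ref{app:A} proves Theorems~\ref{t:one} and~\ref{t:two} together. Appendices~\ref{app:pot} and~\ref{app:step} contain estimates on the potential and on a single update. Appendix~\ref{app:fast} shows that the outlier coordinates follow the maximizer of $\Hh$. Appendix~\ref{app:slow} averages the oscillation out of the bulk dynamics. Appendix~\ref{app:B} proves the results of Section~4.

\section{Proof of Main Theorem}\label{app:A}

Constants $c,C$ are independent of $d$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm. On $\R^d$ and $\R^{d\times d}$ we use the \emph{normalized} quantities
\[
\ip xy=\frac{x^\tp y}d,\quad \|x\|_p^p=\frac1d\sum_i|x_i|^p,\quad \|x\|=\|x\|_2,\quad \|A\|_F^2=\frac{\Tr A^\tp A}d .
\]
For a diagonal matrix, $\|\cdot\|_4$ refers to its diagonal. Put
\[
f(a)=F(D^{-1}Ua),\qquad G(a)=\nabla\Psi(a)=U^\tp f(a)/d,\qquad\text{so that}\quad\nabla^2\Psi(a)=U^\tp P(a)U/d .
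\]
In the setting of Theorem~\ref{t:one}, let $\dist(a,a')=|q-q'|$, where $q_l=a_l^2$. In the setting of Theorem~\ref{t:two}, let $\dist(a,a')=\min|a\pm a'|$.

We use the following standard bound. If $\xi$ is a Gaussian vector with correlation matrix $C_\xi$ and $|\phi_i|\le1$, then
\begin{equation}\label{eq:hermite}
\big\|\Cov\big((\phi_i(\xi_i))_i\big)\big\|_\op\le\|C_\xi\|_\op .
\end{equation}
Indeed, the Hermite expansion writes the covariance as $\sum_{n\ge1}A_nC_\xi^{\circ n}A_n$ with diagonal $A_n$ and $\sum A_n^2\preceq I$. The Schur product theorem gives $C_\xi^{\circ n}\preceq\|C_\xi\|_\op I$.

\subsection{The potential and the coefficients}\label{app:pot}

In this subsection $(\eta,\beta)$ ranges over a fixed compact rectangle in $(0,\infty)^2$.

\begin{lemma}\label{l:reg}
On the unit ball, $\Psi$ has bounded derivatives up to order three, $\nabla^2\Psi\succeq cI$, the matrices $P$ and $\Gamma$ are bounded in operator norm, and
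\begin{equation}\label{eq:lip}
\|P(a)-P(a')\|_4+\|\Gamma(a)-\Gamma(a')\|_F+\big||a|^2-|a'|^2\big|\le C\dist(a,a').
\end{equation}
Every critical point of $\Hh$ has $|a|\le1-c$. For layered $K$, the potential is strongly concave in $q$, and its unique maximizer $q^*(\eta,\beta)$ is Lipschitz.
\end{lemma}

\begin{proof}
The derivative bounds follow from the moment bounds on $u_i$. These also show that, for a large constant $C$, the rows with $|u_i|\le C$ contribute at least $(c/2)I$ to $U^\tp U/d$. On those rows $P_{ii}$ is bounded below, which gives $\nabla^2\Psi\succeq cI$. The bound on $\Gamma$ follows from \eqref{eq:hermite}. At a critical point, $2\sqrt\beta|a|/\sqrt{1-|a|^2}=\eta|G(a)|\le C$.

Let $h=D^{-1}Ua$ and let $\chi_{ij}$ be the correlations of $K_0$. Then $|\chi_{ij}|\le1-c$ for $i\ne j$, and $\sum_j\chi_{ij}^2\le C$. Both $P_{ii}$ and $\Gamma_{ii}=1-F(h_i)^2$ are Lipschitz functions of $h_i^2$. For $i\ne j$, the identity of \citet{plackett} gives
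\begin{equation}\label{eq:plackett}
\Gamma_{ij}=\frac2\pi\int_0^{\chi_{ij}}\exp\Big(-\frac{h_i^2-2xh_ih_j+h_j^2}{2(1-x^2)}\Big)\frac{{\rm d}x}{\sqrt{1-x^2}} .
\end{equation}
The exponent is nonpositive and linear in $aa^\tp$. In the layered case $\chi_{ij}=0$ across layers, and within a layer the exponent is linear in $q$. In both settings,
\[
|\Gamma_{ij}(a)-\Gamma_{ij}(a')|\le C|\chi_{ij}|(|u_i|^2+|u_j|^2)\dist(a,a'),
\]
and \eqref{eq:lip} follows.

For layered $K$ we have $\Psi(a)=\text{const}+\sum_l\psi_l(q_l)$, with
\begin{equation}\label{eq:psi}
2\psi_l'(q_l)=\frac{G_l(a)}{a_l}=\sqrt{\frac2\pi}\,\frac1d\sum_i\frac{U_{il}^2}{D_{ii}}\int_0^1\exp\Big(-\frac{x^2U_{il}^2q_l}{2D_{ii}^2}\Big){\rm d}x .
\end{equation}
A positive fraction of the rows have $c\le|U_{il}|\le C$, so $-C\le\psi_l''\le-c$ on $[0,1]$. The second term of $\Hh$ is concave in $q$, and its slope tends to $-\infty$ as $\sum q_l\to1$. Hence the maximizer is unique and has $\sum q_l\le1-c$. On that region $\nabla_q\Hh$ is Lipschitz in $(\eta,\beta)$, so strong concavity makes $q^*$ Lipschitz.
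\end{proof}

For layered $K$ we record, with $M_l=\ip{U_l}{D^{-1}U_l}$ and $M=\max_lM_l$, that
\begin{equation}\label{eq:dq}
2\partial_{q_l}\Hh=2\eta\psi_l'(q_l)-2\sqrt{\beta/(1-|a|^2)},\qquad
\sqrt{2/\pi}\,M_l-Cq_l\le2\psi_l'(q_l)\le\sqrt{2/\pi}\,M_l .
\end{equation}
In particular, $q^*=0$ if and only if $\eta M\le\sqrt{2\pi\beta}$.

Along any solution of \eqref{eq:ode}, $\Sigma$ is positive semidefinite, so $\sigma\ge\nv$. Thus $\Sigma$ and its time derivative are bounded in operator norm on $[0,T]$. In Theorem~\ref{t:one}, the right side of \eqref{eq:ode} is a locally Lipschitz function of $\Sigma$ by Lemma~\ref{l:reg}, which gives existence and uniqueness. There we write $a^*(\eta,\beta)$ for a maximizer of $\Hh$. In Theorem~\ref{t:two}, we write $a^*(\eta,\beta)$ for the local maximizer near $a(t)$. By the implicit function theorem, it is defined and Lipschitz in a neighborhood of $(\eta(t),\beta(t))$ of uniform size, and the definitions for nearby $t$ agree. In both settings $a(t)$ is Lipschitz in $t$ with respect to $\dist$.

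Next we define the fast map. Let $S(a)=-\sqrt{\beta(1-|a|^2)}$, so that $\Hh=\eta\Psi-2S$. The gradient $\nabla S$ sends $a$ to $\gamma$, and its inverse is $\gamma\mapsto\gamma/\sqrt{\beta+|\gamma|^2}$. Define $\Phi(a)=\Phi(a;\eta,\beta)$ by
\begin{equation}\label{eq:Phi}
\nabla S(\Phi(a))=\eta G(a)-\nabla S(a)=\nabla S(a)+\nabla\Hh(a).
\end{equation}
The following is a local version of the Lyapunov argument for parallel neural network dynamics \citep{mw}, adapted to a noise level that depends on the state.

\begin{lemma}\label{l:ascent}
For $a$ in a fixed compact subset of the open unit ball, $|\Phi(a)-a|\asymp|\nabla\Hh(a)|$. If $|\nabla\Hh(a)|$ is smaller than a suitable constant, then $\Hh(\Phi(a))-\Hh(a)\ge c|\nabla\Hh(a)|^2$.
\end{lemma}

\begin{proof}
The first claim holds because $\nabla S$ is bi-Lipschitz on compact sets. Put $w=\Phi(a)-a$. The trapezoid rule and \eqref{eq:Phi} give $2S(a+w)-2S(a)=\eta G(a)^\tp w+O(|w|^3)$. Therefore
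\[
\Hh(a+w)-\Hh(a)=\eta\big(\Psi(a+w)-\Psi(a)-G(a)^\tp w\big)+O(|w|^3)\ge c|w|^2-C|w|^3.\qedhere
\]
\end{proof}

\subsection{Approximation of a single update}\label{app:step}

Define
\[
v_k=\sqrt d(\theta_k-\theta_*),\quad \gamma_k=\frac{U^\tp v_k}{d\sqrt\delta},\quad \beta_k=\nv^2+\ip{v_k}{K_0v_k},\quad \sigma_k^2=\beta_k+|\gamma_k|^2,\quad a_k=\frac{\gamma_k}{\sigma_k}.
\]
Then $2\Ri(\theta_k)+\nv^2=\sigma_k^2=\beta_k/(1-|a_k|^2)$, and
\begin{equation}\label{eq:vg}
v_{k+1}=v_k-\eta_k\sqrt\delta\,s_k,\qquad \gamma_{k+1}=\gamma_k-\eta_kU^\tp s_k/d .
\end{equation}
The normalized gradient is
\[
h_k=\frac{\sqrt b}{\sigma_k}D^{-1}K(\theta_k-\theta_*)=D^{-1}\Big(Ua_k+\frac{\sqrt\delta}{\sigma_k}K_0v_k\Big).
\]
Let $e=\theta_k-\theta_*$. Regressing each sample $x$ on its residual $e^\tp x-\epsilon$ shows that, given the past, $s_k$ has the law of
\begin{equation}\label{eq:law}
\sign\Big(\frac{X}{\sqrt b}Dh_k+\xi^\perp\Big),\qquad \xi^\perp\sim N(0,K^\perp),\quad K^\perp=K-\frac{Kee^\tp K}{\sigma_k^2}\succeq\frac{\nv^2}{\sigma_k^2}K,
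\end{equation}
where $X$ is an independent chi variable with $b$ degrees of freedom. We realize the process by taking, at each step, fresh independent $X$, $\xi_k\sim N(0,K_0)$ and $z_k\sim N(0,I_r)$, and setting
\begin{equation}\label{eq:realize}
\xi^\perp=\xi'-\frac{Ke\,(e^\tp\xi')}{\sigma_k(\sigma_k+\nv)},\qquad \xi'=\xi_k+\frac{Uz_k}{\sqrt b}.
\end{equation}
This has covariance $K^\perp$ because $e^\tp Ke=\sigma_k^2-\nv^2$. Write $\E_k$ and $\prob_k$ for conditioning on the past, and put
\[
\zeta_k=s_k-\E_ks_k,\qquad \bar\zeta_k=\sign(Ua_k+\xi_k)-f(a_k).
\]
Both are martingale differences, and $\bar\zeta_k$ has conditional covariance $\Gamma(a_k)$. Note that $1/b=o(\delta)$ by Assumption~\ref{a:lr}.

\begin{lemma}\label{l:step}
Suppose that $\sigma_k$ is at most a fixed constant. Then:
\begin{enumerate}
\item[(a)] $\|\E_ks_k-F(h_k)\|\le C/b$.
\item[(b)] $\E_k\ip y{\zeta_k}^2\le C\|y\|^2/b$ for every $y$ determined by the past.
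\item[(c)] $\E_k\|\zeta_k-\bar\zeta_k\|^2\le C\delta^{1/3}$.
\item[(d)] For every $A>0$ there is $p>0$ such that, for large $d$, all $l$ and all $y\in\R$, we have $\prob_k(|\ip{U_l}{s_k}-y|\ge A/\sqrt b)\ge p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis bounds $\|v_k\|$, $|\gamma_k|$ and $\|h_k\|$. We use $|F(\alpha x)-F(x)|\le|\log\alpha|$ for $\alpha>0$.

(a) Let $\omega=(Ke)_i/(\sigma_k\sqrt{K_{ii}})$. By \eqref{eq:law}, the $i$-th sign is that of $X\omega+\sqrt{1-\omega^2}Z$. It is positive exactly when $Z/\sqrt{Z^2+X^2}>-\omega$. The left side is a coordinate of a uniform unit vector in $\R^{b+1}$. After multiplication by $\sqrt{b+1}$, such a coordinate is within $O(1/b)$ of $N(0,1)$ in total variation \citep{df}. So the mean sign is $F(\sqrt{b+1}\,\omega)+O(1/b)$. Since $K_{ii}=D_{ii}^2+|u_i|^2/b$, this differs from $F(h_{k,i})$ by at most $C(1+|u_i|^2)/b$.

(b) The correlation matrix of $K^\perp$ has norm at most $C\|K\|_\op\le Cd/b$. By \eqref{eq:hermite}, the variance of $\ip y{s_k}$ given $X$ is at most $C\|y\|^2/b$. Each mean sign given $X$ has the form $F(Xx_i)$, which is within $|\log(X/\sqrt b)|$ of $F(\sqrt b\,x_i)$. Finally, $\E\log^2(X/\sqrt b)\le C/b$.

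(c) By \eqref{eq:law} and \eqref{eq:realize}, $s_k=\sign(Ua_k+\xi_k+w)$, where
\[
w=\frac{\sqrt\delta}{\sigma_k}K_0v_k+\frac{Uz_k}{\sqrt b}+\Big(X-\sqrt b-\frac{e^\tp\xi'}{\sigma_k+\nv}\Big)\frac{Dh_k}{\sqrt b},\qquad \E_k\|w\|^2\le C\delta .
\]
The term $w$ changes the $i$-th sign only if $|u_i^\tp a_k+\xi_{k,i}|\le\delta^{1/3}$ or $|w_i|\ge\delta^{1/3}$. Averaged over $i$, each event has probability at most $C\delta^{1/3}$. Centering does not increase the second moment.

(d) Since $K^\perp\succeq c_1^2(I+U_lU_l^\tp/b)$ for some $c_1>0$, the vector $s_k$ has the law of $\sign(w+U_lZ/\sqrt b+\xi'')$. Here $w$, $Z$ and $\xi''\sim N(0,I)$ are independent, and $\E\|w\|^2\le C$. Given $(w,Z)$, the variable $\ip{U_l}{s_k}$ has variance at most $C/d=o(1/b)$, and its mean is the increasing function
\[
m(Z)=\ip{U_l}{F(w+U_lZ/\sqrt b)} .
\]
With probability at least $1/2$ we have $\|w\|^2\le2C$. On that event, the rows with $|w_i|+|u_i|$ below a large constant carry at least half of $\|U_l\|^2$, by the Markov and Cauchy--Schwarz inequalities. Hence $m'\ge c_2/\sqrt b$ on $[-\sqrt b,\sqrt b]$. It follows that $|m(Z)-y|\ge2A/\sqrt b$ on at least one of the two tails $\{\pm Z\ge2A/c_2\}$. Chebyshev's inequality completes the proof.
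\end{proof}

\subsection{Tracking the oscillation}\label{app:fast}

The bulk loss $\beta_k$ may itself alternate at order $\sqrt\delta$, so we use the corrected value
\[
\bar\beta_k=\beta_k-\eta_k\sqrt\delta\,\ip{K_0v_k}{f(a_k)} .
\]
With $\Hh_k=\Hh(\,\cdot\,;\eta_k,\bar\beta_k)$ and $a_k^*=a^*(\eta_k,\bar\beta_k)$, define
\[
\Delta_k=\nabla\Hh_k(a_k),\qquad g_k=\Hh_k(a_k^*)-\Hh_k(a_k),\qquad \varrho_k=\dist(a_k,a_k^*),
\]
\[
n_k=U^\tp\zeta_k/d,\qquad E_k=\sqrt\delta+|n_k|+|\ip{K_0v_k}{\zeta_k}|,\qquad E_{-1}=0 .
\]
Let $N=\lfloor T/\delta\rfloor$. For a small constant $\rho>0$, let
\[
\tau=N\wedge\min\big\{k:\ |\beta_k-\beta(t_k)|+\varrho_k+E_{k-1}>\rho\big\}.
\]
We take $\rho_0$ in Theorem~\ref{t:two} much smaller than $\rho$. From now on, $\oP$ denotes a term whose maximum over indices up to $\tau$ tends to zero in probability.

Assumption~\ref{a:init} gives $\beta_0=\beta(0)+\oP$ and $\gamma_0=\gamma^0+O_\prob(b^{-1/2})$. So $\varrho_0=\oP$ in Theorem~\ref{t:one}, where $a(0)=0$, and $\varrho_0\le C\rho_0+\oP$ in Theorem~\ref{t:two}. In particular $\prob(\tau>0)\to1$. For $k<\tau$ we have $|a_k|\le1-c$ and $\sigma_k\le C$, so Lemma~\ref{l:step} applies. By part (b),
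\begin{equation}\label{eq:E}
\E\sum_{k<\tau}(E_k-\sqrt\delta)^2\le\frac{C}{b\delta}\longrightarrow0 .
\end{equation}
Near $a_k^*$, smoothness and strong concavity (in $q$, respectively in $a$) give
\begin{equation}\label{eq:gap}
\begin{aligned}
&c\varrho_k^2\le g_k\le C\varrho_k\quad\text{and}\quad|\Delta_k|^2\le Cg_k&&\text{in Theorem~\ref{t:one}},\\
&g_k\asymp\varrho_k^2\asymp|\Delta_k|^2&&\text{in Theorem~\ref{t:two}}.
\end{aligned}
\end{equation}
Thus, for small $\rho$, Lemma~\ref{l:ascent} applies at every $k<\tau$.

\begin{lemma}\label{l:diss}
For $k<\tau$,
\begin{equation}\label{eq:diss}
|a_k+a_{k+1}|\le C(|\Delta_k|+E_k),\qquad g_{k+1}\le g_k-c|\Delta_k|^2+CE_k^2 .
\end{equation}
Consequently $\E\sum_{k<\tau}(|\Delta_k|+E_k)^2\le C$.
\end{lemma}

\begin{proof}
Lemma~\ref{l:step}(a) gives $\|s_k-f(a_k)-\zeta_k\|\le C\sqrt\delta$. By \eqref{eq:vg}, $\gamma_{k+1}=\gamma_k-\eta_kG(a_k)+O(E_k)$. Both $\beta_k$ and $\beta_{k+1}$ equal $\bar\beta_k+O(\sqrt\delta)$. Comparing with \eqref{eq:Phi},
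\begin{equation}\label{eq:anext}
a_{k+1}=-\Phi(a_k;\eta_k,\bar\beta_k)+O(E_k).
\end{equation}
This proves the first inequality.

The potential is even, and its gradient at $\Phi(a_k)$ is $O(|\Delta_k|)$. So \eqref{eq:anext} and Lemma~\ref{l:ascent} give
\[
\Hh_k(a_{k+1})\ge\Hh_k(a_k)+c|\Delta_k|^2-C(|\Delta_k|E_k+E_k^2).
\]
It remains to account for the change in the parameters. We have $\beta_{k+1}-\beta_k=-2\eta_k\sqrt\delta\ip{K_0v_k}{s_k}+O(\delta)$, and hence
\[
\bar\beta_{k+1}-\bar\beta_k=-\eta_k\sqrt\delta\,\ip{K_0v_k}{f(a_k)+f(a_{k+1})+2\zeta_k}+O(\delta).
\]
Since $f$ is odd and Lipschitz, this is $O(\sqrt\delta(|\Delta_k|+E_k))$. Also $\eta_{k+1}-\eta_k=O(\delta)$. Both $\Hh$ and its value at $a^*$ are Lipschitz in the parameters. The second inequality now follows from $\sqrt\delta\le E_k$ and Young's inequality.

On $\{\tau>0\}$ the values $g_0$ and $g_\tau$ are bounded. Summing over $k<\tau$ and using \eqref{eq:E} gives the last claim.
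\end{proof}

\begin{lemma}\label{l:track}
For $k\le\tau$, we have $\varrho_k=\oP$ in Theorem~\ref{t:one}, and $\varrho_k\le C\rho_0e^{-ck}+\oP$ in Theorem~\ref{t:two}.
\end{lemma}

\begin{proof}
By \eqref{eq:E}, $\max_{k<\tau}E_k\to0$ in probability. With \eqref{eq:diss}, this shows that with probability tending to one $a_\tau$ is still in the neighborhood where \eqref{eq:gap} holds. In Theorem~\ref{t:two}, \eqref{eq:gap} and \eqref{eq:diss} give $g_{k+1}\le(1-c)g_k+CE_k^2$, and the claim follows from \eqref{eq:E}.

In Theorem~\ref{t:one} we must exclude that the process lingers at a critical point that has ceased to be the maximizer. As in \citet{pemantle}, we use the noise in an unstable direction. Fix $\varepsilon>0$, and call a time $k<\tau$ \emph{bad} if $g_k>\varepsilon$.

\emph{Step 1: a linear recursion in each layer.} Fix $l$ and put $Y_j=\sigma_j\ip{U_l}{h_j}$. The columns of $U$ have disjoint supports, so
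\[
Y_j=M_l\gamma_{j,l}+\sqrt\delta\ip{U_l}{D^{-1}K_0v_j}=M_l\gamma_{j,l}+O(\sqrt\delta).
\]
By \eqref{eq:vg},
\begin{equation}\label{eq:Y0}
Y_{j+1}=Y_j-\eta_jM_l\ip{U_l}{s_j}+O(\delta).
\end{equation}
Let $\delta'=\delta(1+\max_i|u_i|)$. The moment bounds give $\max_i|u_i|\le d^{o(1)}$, so $b\le d^{2/3-\varepsilon_0}$ implies $\delta'=o(b^{-1/2})$. We have $|F(h)-F'(0)h|\le Ch^2$, and
\[
\frac1d\sum_i|U_{il}|h_{j,i}^2\le C(a_{j,l}^2+\delta')\le C(Y_j^2+\delta').
\]
With Lemma~\ref{l:step}(a), this gives for $j<\tau$
\begin{equation}\label{eq:Y}
Y_{j+1}=\Big(1-\sqrt{\frac2\pi}\frac{\eta_jM_l}{\sigma_j}\Big)Y_j+O\big(Y_j^2+\delta'+|n_j|\big).
\end{equation}

\emph{Step 2: escape.} We claim that there are $\varepsilon',p>0$ and $m=O(\log d)$, depending on $\varepsilon$, such that at every bad time $k$ the event
\[
\mathcal A_k=\Big\{\tau>k+m,\ \ \sum_{j=k}^{k+m-1}(|\Delta_j|+E_j)<\varepsilon'\Big\}
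\]
has $\prob_k(\mathcal A_k)\le1-p$. We take $\varepsilon'\le\varepsilon$ and may assume that $|\Delta_k|<\varepsilon'$. Concavity in $q$ and the identity $\Delta_{k,l}=2a_{k,l}\partial_{q_l}\Hh_k$ give
\[
\varepsilon<g_k\le\nabla_q\Hh_k(a_k)^\tp(q_k^*-q_k)\le\max_l(\partial_{q_l}\Hh_k(a_k))_++|\Delta_k|/2 .
\]
So some $l$, determined by the past, has $\partial_{q_l}\Hh_k(a_k)\ge\varepsilon/2$. For this $l$ we get $|a_{k,l}|\le\varepsilon'/\varepsilon$, and \eqref{eq:dq} gives $\sqrt{2/\pi}\,\eta_kM_l-2\sigma_k\ge\varepsilon-o(1)$.

On $\mathcal A_k$, for $k\le j\le k+m$, \eqref{eq:diss} gives $|a_j-(-1)^{j-k}a_k|\le C\varepsilon'$. Over the same steps $\beta_j$ and $\eta_j$ change by $O(m\sqrt\delta)=o(1)$. Hence $|Y_j|\le C\varepsilon'/\varepsilon$ and $|\sigma_j-\sigma_k|\le C\varepsilon'$ for large $d$. If $\varepsilon'$ is small enough, \eqref{eq:Y} yields
\[
|Y_{j+1}|\ge(1+\vartheta)|Y_j|-C(\delta'+|n_j|),\qquad\vartheta=c\varepsilon .
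\]
Iterating, we find that on $\mathcal A_k$,
\[
(1+\vartheta)^{1-m}|Y_{k+m}|\ge|Y_{k+1}|-V,\qquad
V=C\sum_{j=1}^{m-1}(1+\vartheta)^{-j}\big(\delta'+|n_{k+j}|\mathbf 1_{k+j<\tau}\big).
\]
By Lemma~\ref{l:step}(b), $\E_{k+1}V\le A/\sqrt b$ for a constant $A=A(\varepsilon)$. By \eqref{eq:Y0} and Lemma~\ref{l:step}(d), $\prob_k(|Y_{k+1}|\ge3A/\sqrt b)\ge2p$ for some $p>0$. Markov's inequality then shows that $|Y_{k+1}|-V\ge A/\sqrt b$ with conditional probability at least $p$. If $m$ is a large multiple of $\log d$, this event is disjoint from $\mathcal A_k$, on which $Y_{k+m}$ is bounded. This proves the claim.

\emph{Step 3: counting.} Let $B$ be the number of bad times. Step 2, the Markov and Cauchy--Schwarz inequalities, and Lemma~\ref{l:diss} give
\[
p\,\E B\le\sum_k\prob(k<\tau,\ \mathcal A_k^c)\le m+\frac{m^2}{\varepsilon'^2}\,\E\sum_{j<\tau}(|\Delta_j|+E_j)^2=O(\log^2d).
\]
With probability tending to one, $g_0\le\varepsilon$. Sum \eqref{eq:diss} from the last time $j\le k$ with $g_j\le\varepsilon$. By \eqref{eq:E},
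\[
g_k\le\varepsilon+C\delta(B+1)+\oP=\varepsilon+\oP .
\]
Since $\varepsilon$ is arbitrary, \eqref{eq:gap} completes the proof.
\end{proof}

\subsection{Convergence of the bulk}\label{app:slow}

Let $P_k=P(a(t_k))$ and $A_k=\eta_kP_kK_0/\sigma(t_k)$. These matrices are deterministic. We compare $v_k$ with the linear process
\[
W_{k+1}=(I-\delta A_k)W_k-\eta_k\sqrt\delta\,\bar\zeta_k,
\]
started from the vector $W_0$ of Assumption~\ref{a:init}. Its noise is evaluated at the actual amplitude $a_k$. This matters because the law of the sign noise is Lipschitz in $a$, while the noise itself is not.

\begin{lemma}\label{l:W}
With probability tending to one, $\max_{k\le N}\|W_k\|\le C$. Moreover $\E\|K_0W_k\|_4^4\le C$ and $U^\tp W_k/d=\oP$, and
\begin{equation}\label{eq:Wquad}
\big|\nv^2+\ip{W_n}{K_0W_n}-\beta(t_n)\big|\le C\delta\sum_{k<n}\dist(a_k,a(t_k))+\oP .
\end{equation}
\end{lemma}

\begin{proof}
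Write $\xi_k$ as the sum of an $N(0,cI)$ vector and an independent Gaussian remainder. Given the remainder, the signs are independent, and their means are Lipschitz functions of it. Hoeffding's lemma and Gaussian concentration give $\E_k\exp(y^\tp\bar\zeta_k)\le\exp(C|y|^2)$.

The matrices $\Pi_{n,k}=(I-\delta A_{n-1})\cdots(I-\delta A_k)$ are deterministic and bounded. Iterating the last bound gives $\E\exp(y^\tp W_n)\le\exp(C|y|^2)$. This implies the fourth moment bound, and a net argument gives $\prob(\|W_n\|>C)\le e^{-d}$. It also gives $\E|U^\tp W_n/d|^2\le C/d$. Since $N/d\to0$, union bounds make these statements uniform in $n$.

Fix $n$ and put $B_k=\Pi_{n,k}^\tp K_0\Pi_{n,k}$. The increment of $\ip{W_k}{B_kW_k}$ is
\[
-2\eta_k\sqrt\delta\,\ip{B_{k+1}(I-\delta A_k)W_k}{\bar\zeta_k}+\eta_k^2\delta\,\ip{\bar\zeta_k}{B_{k+1}\bar\zeta_k}.
\]
The first terms sum to a martingale of variance $O(1/d)$. The initial value also has variance $O(1/d)$. The second terms are bounded by $C\delta$, so by Azuma's inequality their centered sum exceeds $\varepsilon$ in absolute value with probability at most $2e^{-c\varepsilon^2/\delta}$. A union bound over $n\le N$ gives
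\[
\ip{W_n}{K_0W_n}=\frac{\Tr(B_0\Sigma_0)}d+\delta\sum_{k<n}\eta_k^2\frac{\Tr(B_{k+1}\Gamma(a_k))}d+\oP .
\]
If each $a_k$ is replaced by $a(t_k)$, the main term becomes $\Tr(K_0\widehat\Sigma_n)/d$, where $\widehat\Sigma_0=\Sigma_0$ and
\[
\widehat\Sigma_{k+1}=(I-\delta A_k)\widehat\Sigma_k(I-\delta A_k)^\tp+\delta\eta_k^2\Gamma(a(t_k)).
\]
This is an Euler scheme for \eqref{eq:ode}. Its coefficients are bounded in operator norm and Lipschitz in time for $\|\cdot\|_F$, so $\|\widehat\Sigma_n-\Sigma(t_n)\|_F\le C\delta$. The cost of the replacement is bounded by \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:one} and~\ref{t:two}]
Put
\[
e_k=v_k-W_k,\quad X_k=\|e_k\|+|\beta_k-\beta(t_k)|,\quad w_k=\|K_0W_k\|_4,\quad \mu_k=\frac{\eta_k(a_k+a_{k+1})}{2\sqrt\delta}.
\]
Lemmas~\ref{l:diss} and~\ref{l:W} give
\begin{equation}\label{eq:tight}
\delta\sum_{k<\tau}\big(w_k^4+|\mu_k|^2\big)=O_\prob(1).
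\end{equation}
Since $a^*$ is Lipschitz,
\begin{equation}\label{eq:par}
\dist(a_k,a(t_k))+|\sigma_k-\sigma(t_k)|\le C(X_k+\varrho_k+\sqrt\delta).
\end{equation}

\emph{Linearizing about the oscillation.} Replace $v_k$ by $W_k$ in the bulk term of $h_k$, and expand $F$ about $D^{-1}Ua_k$. In the norm $\|\cdot\|$,
\[
F(h_k)=f(a_k)+\frac{\sqrt\delta}{\sigma_k}P(a_k)K_0W_k+O\big(\sqrt\delta\|e_k\|+\delta w_k^2\big).
\]
By H\"older's inequality, \eqref{eq:lip} and \eqref{eq:par},
\[
\big\|\eta_kP(a_k)K_0W_k/\sigma_k-A_kW_k\big\|\le Cw_k(X_k+\varrho_k+\sqrt\delta).
\]
The martingale $\sqrt\delta\sum_{k<n}\eta_k(\zeta_k-\bar\zeta_k)$ is $\oP$, by Lemma~\ref{l:step}(c) and Doob's inequality. The errors from Lemma~\ref{l:step}(a) sum to $O(1/(b\sqrt\delta))=o(1)$, and $\|e_0\|=O(\sqrt\delta)$.

\emph{Cancelling the oscillation.} The remaining term $\sqrt\delta\sum_{k<n}\eta_kf(a_k)$ is a priori of order $\delta^{-1/2}$. Summation by parts replaces $f(a_k)$ in it by $\frac12(f(a_k)+f(a_{k+1}))$, at a cost $O(\sqrt\delta)$. Since $f$ is odd,
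\[
f(a_k)+f(a_{k+1})=P(a_k)U(a_k+a_{k+1})+O(|a_k+a_{k+1}|^2).
\]
By \eqref{eq:tight}, the term therefore equals $\delta\sum_{k<n}P(a_k)U\mu_k+\oP$. Replacing $P(a_k)$ by $P_k$ and collecting all terms, we obtain for $n\le\tau$
\begin{equation}\label{eq:err}
e_n=-\delta\sum_{k<n}P_kU\mu_k+\delta\sum_{k<n}r_k+\oP,\qquad \|r_k\|\le C(1+w_k+|\mu_k|)(X_k+\varrho_k).
\end{equation}

\emph{Eliminating the multiplier.} The sequence $\mu_k$ acts as a Lagrange multiplier for the constraint
\[
U^\tp e_n/d=\sqrt\delta\,\gamma_n-U^\tp W_n/d=\oP .
\]
Let $H_k=U^\tp P_kU/d$, which is at least $cI$ by Lemma~\ref{l:reg}. Applying $U^\tp/d$ to \eqref{eq:err} shows that
\[
Z_n:=\delta\sum_{k<n}\big(H_k\mu_k-U^\tp r_k/d\big)=\oP .
\]
With $J_k=P_kUH_k^{-1}$, we have
\[
\delta\sum_{k<n}P_kU\mu_k=\sum_{k<n}J_k(Z_{k+1}-Z_k)+\delta\sum_{k<n}J_kU^\tp r_k/d .
\]
The columns of $J_k$ are bounded in $\|\cdot\|$, and by \eqref{eq:lip} they change by $O(\delta)$ per step. Summation by parts shows that the first sum on the right is $\oP$. Hence $\|e_n\|\le C\delta\sum_{k<n}\|r_k\|+\oP$.

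\emph{Conclusion.} Combining this with \eqref{eq:Wquad}, \eqref{eq:par} and the bounds on $\|v_n\|$ and $\|W_n\|$ gives
\[
X_n\le C\delta\sum_{k<n}(1+w_k+|\mu_k|)(X_k+\varrho_k)+\oP .
\]
By Lemma~\ref{l:track}, $\delta\sum_{k<\tau}\varrho_k^2\to0$ in probability. So the terms containing $\varrho_k$ are $\oP$, by \eqref{eq:tight} and Cauchy--Schwarz. Gronwall's inequality and \eqref{eq:tight} now give $X_n=\oP$.

Thus $|\beta_\tau-\beta(t_\tau)|+\varrho_\tau+E_{\tau-1}\le C\rho_0+\oP$, with no $\rho_0$ term in Theorem~\ref{t:one}. This is less than $\rho$ with probability tending to one, so $\prob(\tau=N)\to1$. Finally, $2\Ri(\theta_k)-2R(t_k)=\sigma_k^2-\sigma(t_k)^2$ and $R$ is Lipschitz. Both theorems follow from \eqref{eq:par} and Lemma~\ref{l:track}.
\end{proof}

\section{Phase properties of the oscillating \signODE}\label{app:B}

Subtract the equations \eqref{eq:ode} for $\Sigma$ and $\Sigma^0$, and put $\gamma=\sigma a$. We have $\sigma^2=\beta+|\gamma|^2$ and $|\beta-\beta^0|\le C\|\Sigma-\Sigma^0\|_F$. Gronwall's inequality gives
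\begin{equation}\label{eq:compare}
|\beta(t)-\beta^0(t)|\le C\int_0^t\big(\|P(a)-P(0)\|_F+\|\Gamma(a)-\Gamma(0)\|_F+|\gamma|^2\big)\,{\rm d}s .
\end{equation}
This constant does not depend on $U$, because the operator norm bounds on $P$, $\Gamma$ and $\Sigma$ do not. We also have
\begin{equation}\label{eq:Rdiff}
2(R-R^0)=\sigma^2-(\sigma^0)^2=\beta-\beta^0+|\gamma|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:crit}]
Note that $b/b_*=\max_t\eta(t)M/(\sqrt{2\pi}\sigma^0(t))$. By \eqref{eq:lip} and \eqref{eq:compare}, $|\beta(t)-\beta^0(t)|\le C\int_0^t|a|^2$.

For the upper bound, $q^*(\eta',\beta^0)=0$ at $\eta'=\min\{\eta,\sqrt{2\pi}\sigma^0/M\}$. Since $q^*$ is Lipschitz,
\[
|a(t)|^2\le C(b/b_*-1)_++C\int_0^t|a|^2 .
\]
Gronwall's inequality and \eqref{eq:Rdiff} give the claim.

For the lower bound, let $\mathcal E=\sup_t|R-R^0|$. By \eqref{eq:Rdiff}, $\nv^2|a(t)|^2\le2\mathcal E+C\int_0^t|a|^2$, so $|a|^2\le C\mathcal E$. Also $|\sigma-\sigma^0|\le C\mathcal E$. At the maximizer, $\partial_{q_l}\Hh\le0$ for every $l$. By \eqref{eq:dq},
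\[
\sqrt{2/\pi}\,\eta M\le2\sigma+C|a|^2\le2\sigma^0+C\mathcal E .
\]
Hence $b/b_*-1\le C\mathcal E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:clip}]
Let $\bar P_l$ be the average of $P_{ii}(a)$ over the layer. For a centered Gaussian $u$, integration by parts gives
\[
\E[uF(ua_l/D_l)]=a_l\,\E[u^2]\,\E[F'(ua_l/D_l)]/D_l .
\]
By \eqref{eq:psi} and the law of large numbers, uniformly in $q_l\in[0,1]$, we get $2\psi_l'(q_l)=\delta\lambda_l\bar P_l+\oP$. The optimality conditions for $q^*$ then give $\delta\eta\bar P_l/\sigma\le(1+\oP)\,2/\lambda_l$, with equality if $a_l\ne0$. On the other hand, $\bar P_l\le\sqrt{2/\pi}/D_l$, with equality if $a_l=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sep}]
In this proof constants do not depend on $U$.

(i) Since the supports are disjoint, $L=\sum_l\|U_l\|_1^2$. From $2\gamma=\eta G(a)$ we get $|\gamma_l|\le\eta\|U_l\|_1/2$. So $|\gamma|^2\le CL$, and $h=D^{-1}U\gamma/\sigma$ satisfies $\|h\|_1\le CL$. Let $m_i=\min\{h_i^2,1\}$. By \eqref{eq:PG} and \eqref{eq:plackett},
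\[
|P_{ii}(a)-P_{ii}(0)|\le Cm_i,\qquad|\Gamma_{ij}(a)-\Gamma_{ij}(0)|\le C|\chi_{ij}|(m_i+m_j).
\]
As $m_i^2\le|h_i|$, both differences are $O(\sqrt L)$ in $\|\cdot\|_F$. Now apply \eqref{eq:compare} and \eqref{eq:Rdiff}.

(ii) Let $\alpha_j$ be the step sizes, $H=K^{1/2}QK^{1/2}$ and $y=K^{1/2}(\theta_0-\theta_*)$. Given the initial error, the mean of $K^{1/2}(\theta_k-\theta_*)$ is $\prod_{j<k}(I-\alpha_jH)y$. For $x_j\in[0,2]$ we have $\prod(1-x_j)^2\ge1-2\sum x_j$. By Jensen's inequality,
\[
\E\Ri(\theta_k)\ge\E\Ri(\theta_0)-\Big(\sum_{j<k}\alpha_j\Big)\E[y^\tp Hy].
\]
Here $\E\Ri(\theta_0)\ge R(0)$. Also $\alpha_j\le C\delta/\Lambda$, so $\sum_{j<k}\alpha_j\le CT/\Lambda$. Finally,
\[
\E[y^\tp Hy]\le C\Tr(K^2)/d\le C+Cr\Lambda^2d/b^2=C+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:freeze}]
Here $U=\sqrt\Lambda z$, and $\Sigma(t)$ is diagonal. As $d\to\infty$, the empirical law of the $z_i$ converges to $N(0,1)$ with all moments. So $\psi_1'$ converges uniformly, and by strong concavity so does $q^*$. Couple the entries to a standard Gaussian by quantiles and apply Gronwall's inequality. This shows that \eqref{eq:ode} converges, on bounded time intervals, to
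\begin{equation}\label{eq:scalar}
\begin{gathered}
\partial_tS_t(z)=-\frac{2\eta}\sigma F'(\sqrt\Lambda az)S_t(z)+\eta^2\big(1-F(\sqrt\Lambda az)^2\big),\qquad S_0=1,\\
\beta=\nv^2+\E S_t(Z),\qquad \gamma^2=\frac{(\eta^2\Lambda^2/(2\pi)-\beta)_+}{1+\Lambda},\qquad 2R=\E S_t(Z)+\gamma^2,
\end{gathered}
\end{equation}
with $\sigma^2=\beta+\gamma^2$ and $a=\gamma/\sigma$. The formula for $\gamma$ comes from solving $\eta G(a)=2\gamma$ with $G(a)=\sqrt{2/\pi}\,\Lambda a/\sqrt{1+\Lambda a^2}$.

Now let $\Lambda\to\infty$. All errors below are uniform in $t$. We have $\gamma^2\le\kappa^2/(2\pi)$, and the Gaussian tail bound gives $1-F^2\le CF'$. Hence, for large $\Lambda$, the region $S\le1$ is invariant and $\sigma$ is bounded. Variation of constants then gives, for $t\ge1$,
\[
S_t(z)=e^{-I_t(z)}+O(\Lambda^{-1/2}),\qquad I_t(z)=\int_1^t\frac{2\eta}{\sigma}F'(\sqrt\Lambda az)\,{\rm d}s .
\]
For $t\le1$ we have $S_t=1-O(\Lambda^{-1/2})$, so $R(t)\ge1/2-o(1)$. For $t\ge1$ we have $\gamma^2=\kappa^2/(2\pi)+o(1)$, so
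\begin{equation}\label{eq:front}
\E e^{-I_t(Z)}=2R(t)-\frac{\kappa^2}{2\pi}+o(1),\qquad a(t)^2=A(R(t))+o(1),\qquad A(R):=\frac{\kappa^2}{2\pi(\nv^2+2R)} .
\end{equation}
In particular $a^2\ge c$, and therefore $I_t(z)\ge e^{c\Lambda(z'^2-z^2)}I_t(z')$ for $0\le z<z'$. So $e^{-I_t}$ is asymptotically a step function of $|z|$, and \eqref{eq:front} locates the step. Define $z_R$ by $\prob(|Z|>z_R)=2R-\kappa^2/(2\pi)$. Then, for fixed $R$ and $z\ge0$,
\begin{equation}\label{eq:step}
R(t)\ge R,\ z>z_R\ \Longrightarrow\ I_t(z)\to0,\qquad\quad
R(t)\le R,\ z<z_R\ \Longrightarrow\ I_t(z)\to\infty .
\end{equation}

For the upper bound, let $1\le t\le t_\Lambda$ and $z>\widehat z$. On $[1,t]$ we have $a^2\le A(\widehat R)+o(1)$. By \eqref{eq:step},
\[
o(1)=I_t(z)\ge c\Lambda^{-1/2}(t-1)\exp\big(-\Lambda(A(\widehat R)+o(1))z^2/2\big).
\]
Thus $t_\Lambda$ is finite, and $\limsup\Lambda^{-1}\log t_\Lambda\le A(\widehat R)\widehat z^{\,2}/2$.

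For the lower bound, fix $R'\in(\widehat R,1/2)$ and $z\in(z_{R'},\widehat z)$. Let $t'\ge1$ be the last time before $t_\Lambda$ with $R(t')=R'$. On $[t',t_\Lambda]$ we have $a^2\ge A(R')-o(1)$. By \eqref{eq:step}, for large $\Lambda$,
\[
1\le I_{t_\Lambda}(z)-I_{t'}(z)\le Ct_\Lambda\exp\big(-\Lambda(A(R')-o(1))z^2/2\big).
\]
Letting $R'\downarrow\widehat R$ gives $\liminf\Lambda^{-1}\log t_\Lambda\ge A(\widehat R)\widehat z^{\,2}/2$, which is the stated constant.
\end{proof}

\end{document}
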